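# Counting the Resolvable Tasks of Quantum Circuits with Analog Inputs: Near-Exponential Growth and Its Fundamental Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum system offers exponentially many measured features, but sampling noise decides how many can be used. We study this question for circuits that receive $L$ independent, uniformly distributed angles through $\tau$ layers of noiseless single-qubit phase gates, with arbitrary input-independent gates and ancillas in between. We count the mutually orthogonal binary classification tasks that one fixed circuit can solve when only its linear readout is changed. For every fixed $\delta>0$, we construct polynomial-size circuits with $\tau=O(\delta^{-2})$ that solve $2^{L^{1-\delta}}$ such tasks from a single shot, with vanishing average error. With $\tau=L^{o(1)}$ and quasi-polynomial size, the count reaches $2^{(1-o(1))L}$. We also prove that $\delta$ cannot be removed: at fixed $\tau$ and a fixed number of shots, no circuit of any size solves more than $\exp O(L^{1-2/(3^\tau+1)}\ln^2L)$ tasks. Finally, if sites receiving different inputs communicate only classically, the count at fixed $\tau$ is at most quasi-polynomial, even with polynomially many shots.

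## I. Introduction

Learning with a physical system divides the work between two parts. The system maps an input to measured features, and a trained linear readout combines them to approximate a target. One device can then serve many tasks, at most as many independent ones as it has features [1]. Quantum systems are attractive in this role because measuring $L$ qubits provides $2^L$ features.

These features are probabilities, and must be estimated from a finite number $S$ of shots. Hu *et al.* [2] showed that the resulting loss is described exactly by a set of orthogonal functions, the eigentasks, and their noise-to-signal eigenvalues. Their six-qubit experiments resolved considerably fewer eigentasks than there were features, and resolved more when the qubits were correlated. They presented the second finding as an empirical trend, and obtained the scaling with system size only for 2-designs, which need exponentially many shots. This leaves a basic question. If each analog input is encoded only a few times, can *any* quantum system keep exponentially many tasks above the sampling noise?

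Subsequent work has clarified several obstacles. Polloreno [3] argued that physical stochastic reservoirs have only polynomial capacity, and Xiong *et al.* [4] identified mechanisms that concentrate measured features exponentially. Li *et al.* [5] bounded the number of learnable orthogonal targets by a quadratic Holevo quantity of the given device. On the positive side, Freiheit and Campaioli [6] found numerically a superextensive power-law growth of capacity, in the infinite-shot limit. These works do not determine the best scaling that a given encoding budget allows.

In this paper we address that question for $L$ independent uniform angles and $\tau$ noiseless encoding layers. We count orthogonal binary classification tasks at a fixed number of shots. Every rate $2^{L^{1-\delta}}$ can be reached with a constant $\tau$, while no constant $\tau$ reaches $2^{\Omega(L)}$. If the sites receiving different inputs communicate only classically, the count is polynomial in the same regime.

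Our construction joins two lines of earlier work. Entangled sensors measure collective functions of many parameters more precisely than independent ones [7,8], and can refine a first estimate adaptively [9]. Separately, a high-dimensional vector can be rounded far more stably as a whole than coordinate by coordinate [10], a fact closely tied to replicable estimation [11]. We design a rounding rule whose near-ties, at each stage, involve only a few collective variables, so that an entangled sensor can settle them cheaply.

Our upper bound uses query weights [12]. It is closest in spirit to the work of Blanc *et al.* on bounded-round quantum algorithms [13] (see also Ref. [14]), which concerns heavily queried Boolean variables and classical simulation. Here we remove heavily probed *directions* while revealing the input through Gaussian noise, as in stochastic localization [15].

Section II defines the model and the task count. Section III states and explains the three results, and Sec. IV discusses their scope. The proofs are in Appendices B–D.

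## II. Theoretical Analysis

### A. Sampling noise and eigentasks

The input $\boldsymbol u$ is uniform on $[0,2\pi)^L$. An *encoding layer* applies one phase gate to each of $L$ data qubits,

$$\hat E(\boldsymbol u)=\exp\Big(i\sum_{l=1}^L u_l\hat n_l\Big),\qquad \hat n_l=|1\rangle\langle1|_l .$$

A circuit of *encoding depth* $\tau$ prepares

$$|\psi(\boldsymbol u)\rangle=\hat U_\tau\hat E(\boldsymbol u)\hat U_{\tau-1}\cdots\hat U_1\hat E(\boldsymbol u)\hat U_0|0\rangle \tag{1}$$

and measures a finite POVM $\{\hat M_k\}$. The unitaries $\hat U_s$ do not depend on the input. They may be deep and may act on any finite number of ancillas. This is the data re-uploading architecture [16], used in Ref. [2], here with a separate input on each data qubit.

The expected features are $x_k(\boldsymbol u)=\langle\psi(\boldsymbol u)|\hat M_k|\psi(\boldsymbol u)\rangle$, and the measured features $\bar X_k$ are the outcome frequencies in $S$ shots. A target with $\mathbb E f^2=1$ has capacity

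$$C[f]=1-\min_{\boldsymbol W}\mathbb E\big(f(\boldsymbol u)-\boldsymbol W^T\bar{\boldsymbol X}\big)^2,$$

where the expectation covers both inputs and shots.

Discard outcomes that never occur, and let $\mathbf D=\operatorname{diag}(\mathbb E x_k)$. The map $T\boldsymbol W=\sum_kW_kx_k$ is a contraction from weights, with squared norm $\boldsymbol W^T\mathbf D\boldsymbol W$, to square-integrable functions. The *eigentasks* $y^{(k)}$ are orthonormal eigenfunctions of $TT^*$ with nonzero eigenvalues $\alpha_k=1/(1+\beta_k^2)$. Reference [2] shows that

$$C[f]=\sum_k\frac{\langle f,y^{(k)}\rangle^2}{1+\beta_k^2/S},\qquad C_T=\sum_k\frac1{1+\beta_k^2/S}, \tag{2}$$

where $C_T$ is the resolvable expressive capacity (REC). We write $K_c(S)$ for the number of eigentasks with $\beta_k^2<S$.

### B. Counting resolvable classification tasks

A large REC can consist of many tiny contributions. Even a low-noise eigentask can be supported on inputs that almost never occur. To exclude both effects, we count targets that assign a label to every input.

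**Definition.** The *task count* $\mathcal K(S)$ is the largest number of mutually orthogonal functions $f:[0,2\pi)^L\to\{-1,+1\}$ with $C[f]\ge1/2$ at $S$ shots.

The task count is tied to the spectrum in two ways. First, let $P$ project onto the eigentasks with $\beta_k^2<3S$. Equation (2) gives $C[f]\le\|Pf\|^2+1/4$, and summing over the tasks yields

$$\mathcal K(S)\le4K_c(3S). \tag{3}$$

Second, suppose that $m$ orthonormal functions have capacity at least $1-\epsilon$ at $S=1$. The $m$ largest $\alpha_k$ then average at least $1-\epsilon$, so at least $m/2$ of them are at least $1-2\epsilon$.

### C. Example: a product system

Prepare each data qubit in $|+\rangle$, encode once, and measure in the $x$ basis. The eigentasks are $\prod_{l\in A}\sqrt2\cos u_l$ for $A\subseteq\{1,\dots,L\}$, with $\alpha_A=2^{-|A|}$. The single-shot REC is $(3/2)^L$. Nevertheless, only sets with $|A|<\log_2(S+1)$ are resolved, so the task count is polynomial at fixed $S$. An exponential REC therefore does not settle our question.

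## III. Resolvable Tasks in Quantum Systems

### A. Nearly exponentially many tasks from a single shot

Our first result is that a circuit can reproducibly convert its analog input into a long digital string.

**Theorem 1.** *In each case below, and for all large $L$, there are a circuit of the form (1) and a function $Z:[0,2\pi)^L\to\{0,1\}^r$ with two properties. The string $Z(\boldsymbol u)$ is uniformly distributed, and the outcome of one shot determines it with probability $1-o(1)$, averaged over $\boldsymbol u$.*

*(a) For any fixed $\delta\in(0,1)$, one can take $r\ge L^{1-\delta}$ and $\tau=O(\delta^{-2})$, with $L^{O(1/\delta)}$ gates and ancillas.*

*(b) One can take $r=(1-o(1))L$ and $\tau=\exp O(\sqrt{\ln L\,\ln\ln L})$, with quasi-polynomially many gates and ancillas and only $L$ measured qubits.*

Every $\pm1$-valued function of $Z(\boldsymbol u)$ then has capacity $1-o(1)$ at $S=1$: we take the predicted label of each outcome as its weight. The $2^r$ parities of $Z$ are orthogonal. Hence

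$$\mathcal K(1)\ge2^r,$$

and at least $2^{r-1}$ eigentasks have $\beta_k^2=o(1)$. In case (b), a measurement with $K=2^L$ outcomes resolves $K^{1-o(1)}$ eigentasks in one shot.

The difficulty is that the inputs are continuous. If many variables are rounded separately, some lie very close to their thresholds, and the output changes from shot to shot. We instead select the best-scoring sign string, with fixed random perturbations added to the score on a hierarchy of blocks. After each measurement round, only $O(\ln L)$ strings per block remain in contention. Comparing them requires only signed sums over the block. An entangled probe measures such a sum to a given accuracy with a coupling per input that does not grow with the block size. Appendix B gives the construction.

### B. A limit at every fixed encoding depth

The loss in the exponent in Theorem 1(a) is unavoidable.

**Theorem 2.** *There is a universal constant $C$ such that every circuit of the form (1) with $L\ge6$ and $\tau\ge1$ satisfies*

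$$\ln\mathcal K(S)\le C^\tau S\,L^{1-2/(3^\tau+1)}\ln^2L \tag{4}$$

*for all $S\ge1$. The bound also holds if the linear readout is replaced by an arbitrary function of the $S$ outcomes.*

No restriction is placed on the size of the circuit or on its entanglement. The reason for the limit is that each layer can probe only a few directions strongly, and must choose them using what earlier layers have found. We reveal those directions layer by layer, together with increasingly accurate noisy copies of the input. This makes the mean output almost predictable. Too large a family of orthogonal tasks would still be uncertain at that point. Appendix C makes this argument quantitative.

For fixed $S$, define $\gamma(\tau)=\limsup_{L\to\infty}\ln\ln\mathcal K_{\max}/\ln L$, where $\mathcal K_{\max}$ is the largest task count at encoding depth $\tau$. The two theorems give

$$1-O(\tau^{-1/2})\le\gamma(\tau)\le1-\frac2{3^\tau+1}. \tag{5}$$

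Thus $\gamma(\tau)$ tends to one but never equals it. At fixed $S$, the least encoding depth that gives $2^{\Omega(L)}$ tasks lies between $(1-o(1))\log_3\ln L$ and $L^{o(1)}$.

### C. The role of quantum correlations

The circuits of Theorem 1 are both adaptive and entangling. To separate these resources, we call a protocol *separable* if it has the following form. Site $l$ holds its own ancillas and uses the phase gate for $u_l$ at most $\tau$ times. The sites start in a product state, and may perform any finite sequence of local operations, measurements and classical communication. This class includes product systems and allows unrestricted classical feedback.

**Theorem 3.** *Every separable protocol satisfies*

$$K_c(S)\le e\,(1+S)^{32\tau^4\ln(2\tau L)}. \tag{6}$$

The proof is in Appendix D. By Eq. (3), the task count at fixed $\tau$ is polynomial for fixed $S$ and at most quasi-polynomial for polynomial $S$. To match the single-shot task count of Theorem 1(a), a separable protocol with the same $\tau$ and a linear readout needs $\exp\Omega(L^{1-\delta}/\ln L)$ shots.

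## IV. Discussion

For independent uniform angles and a constant number of shots, we have shown that constant encoding depth permits $2^{L^{1-\delta}}$ orthogonal classification tasks for every $\delta>0$, and never permits $2^{\Omega(L)}$. We have also shown that quantum correlations between input sites are necessary for this growth. The trend observed in Ref. [2] thus becomes a nearly exponential separation between the best systems of the two kinds.

The positive result concerns designed circuits and the tasks native to them. It counts tasks against the number of inputs rather than the total number of qubits, and it does not address how many examples are needed to train a readout. It also needs accurate encoding gates: at fixed $\tau$, constant Gaussian phase noise restores a bound like Eq. (6) (Appendix D).

Two questions remain open. The first is the true rate at which $\gamma(\tau)$ approaches one. The second concerns the scope of Theorem 2, which is informative only when $S$ is below a small power of $L$, and which bounds $\mathcal K$ rather than $K_c$. We do not know whether a subexponential bound holds for linear readouts with an arbitrary polynomial number of shots.

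## Appendix A: Table of main notations

| Symbol | Meaning |
|---|---|
| $L$ | Number of inputs and data qubits |
| $\tau$ | Number of encoding layers |
| $S$ | Number of shots |
| $x_k$ | Probability of outcome $k$ |
| $\beta_k^2$, $\alpha_k$ | Noise-to-signal eigenvalue, and $1/(1+\beta_k^2)$ |
| $K_c(S)$ | Number of eigentasks with $\beta_k^2<S$ |
| $\mathcal K(S)$ | Task count |
| $\mathsf H(\rho)$ | Von Neumann entropy, in nats |

Other symbols are local to the appendix in which they appear.

## Appendix B: Construction of the circuits

We describe a protocol with intermediate measurements and classical computation. Making the computation reversible and deferring the measurements puts it in the form (1), with the same encoding depth and polynomial overhead. Throughout, $L$ is large and $R$ is an integer with $1\le R\le\sqrt{\ln L}$.

### 1. Measuring collective variables with few layers

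We first apply the truncated Taylor series method of Ref. [17].

**Lemma 1.** *Let $q\ge1$, and let a quantum register hold a number $\theta$ with $|\theta|\le\theta_0\le1/2$. The map $|\theta\rangle\mapsto e^{i\theta\cos u_l}|\theta\rangle$ can be implemented with $6q$ uses of the $l$th phase gate, up to a global phase and an error $O(\theta_0^{q/2})$ in norm.*

*Proof.* Write

$$P=\sum_{j=0}^q\frac{(i\theta\cos u_l)^j}{j!}=\sum_{|m|\le q}c_me^{imu_l}.$$

Then $|P-e^{i\theta\cos u_l}|\le\theta_0^q$ and $\sum_m|c_m|\le e^{1/2}<2$. Add two cancelling constant terms so that the absolute values of the coefficients sum to $2$.

Controlled on $\theta$, prepare an index register with amplitudes $\sqrt{|c_m|/2}$. Multiply branch $m$ by $(c_m/|c_m|)e^{imu_l}$, and undo the preparation. To apply $e^{imu_l}$ up to the global phase $e^{iqu_l}$, set the data qubit to $|1\rangle$ in exactly $m+q$ of $2q$ layers. The inverse is applied in the same way with $-m$.

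The resulting unitary returns the index register to zero with amplitude $P/2$. One step of oblivious amplitude amplification uses this unitary or its inverse three times, and changes that amplitude to $P(3-|P|^2)/2$ [17]. This equals $e^{i\theta\cos u_l}+O(\theta_0^q)$. By unitarity, the remaining component has norm $O(\theta_0^{q/2})$. ∎

**Lemma 2.** *Let $f_j=\sum_la_{jl}\cos u_l$ be at most $L^3$ functions with known coefficients, where $\sum_j|a_{jl}|\le\Lambda_0\le L$ for all $l$. Put $\Lambda=C_0\Lambda_0\ln L$, for a suitable universal $C_0$. For every $\boldsymbol u$, all the $f_j$ can be measured to within $\pm1$, with failure probability $O(L^{-2})$, using polynomially many gates and $O((1+\Lambda)\ln L)$ layers. If $\Lambda\le L^{-1/R}$, then $48R$ layers suffice.*

*Proof.* We use simultaneous phase estimation, as in Ref. [18]. Let $B$ be the least power of two exceeding $16(L\Lambda_0+1)$. For each $j$, prepare $O(\ln L)$ registers in the uniform superposition of $t\in\{0,\dots,B-1\}$.

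Suppose that each register receives the phase $e^{8\pi itf_j/B}$. An inverse Fourier transform then returns $4f_j$ to within $\pm4$ with probability at least $3/4$ [19, Sec. 5.2]. Taking medians makes all estimates correct except with probability $L^{-2}$.

The product of the required phases is $\prod_le^{i\theta_l\cos u_l}$, where $\theta_l$ is the sum of $8\pi a_{jl}t/B$ over all registers. Thus $|\theta_l|\le\Lambda$. Compute each $\theta_l$ into its own register, apply Lemma 1 at all sites in parallel, and uncompute.

If $\Lambda\le L^{-1/R}$, the choice $q=8R$ gives total error $O(L^{-3})$. In general, split each phase into $\lceil2\Lambda\rceil$ equal parts and take $q=O(\ln L)$. It suffices to store $\theta_l$ to $O(\ln L)$ digits, so all other operations can be compiled to the required accuracy with polynomially many gates. ∎

### 2. A rounding rule with few near-ties

A standard Gumbel variable is $\Gamma=-\ln(-\ln U)$, with $U$ uniform on $(0,1)$. We use the familiar representation of Gumbel maxima as an exponential race (see, e.g., Ref. [21]).

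**Lemma 3.** *Let $a_z$ be finitely many real numbers, let $\sigma>0$, and let the $\Gamma_z$ be independent standard Gumbel variables. The maximum of $a_z+\sigma\Gamma_z$ is distributed as a constant plus $\sigma\Gamma$. The number $\mathcal N(w)$ of indices within $w$ of the maximum satisfies*

$$\Pr[\mathcal N(w)>m]\le(1-e^{-w/\sigma})^m,\qquad\mathbb E\,\mathcal N(w)\le e^{w/\sigma}.$$

*Proof.* The variables $e^{-a_z/\sigma-\Gamma_z}$ are independent and exponential, so their minimum is exponential. Regard them as the first arrivals of independent Poisson processes. Then $\mathcal N(w)$ is at most the number of arrivals of the merged process up to $e^{w/\sigma}$ times its first arrival time. That number is geometric with parameter $e^{-w/\sigma}$. ∎

Set

$$h=\lceil(\log_2L)/R\rceil,\qquad b=2^h,\qquad N=b^R,\qquad\kappa=10\ln N,$$

so that $L^{1/R}\le b\le2L^{1/R}$. Take a complete binary tree with $N$ leaves at height $0$ and its root at height $Rh$. We call $0,h,\dots,(R-1)h$ the *measurement heights*. Put $\sigma_0=1/b$, and define noise scales and windows by

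$$(\sigma_{s+1},w_s)=\begin{cases}\big(e^{-2/R}\sigma_s/(2\kappa),\ \sigma_s\big)&\text{at a measurement height},\\ \big(e^{-2/R}\sigma_s,\ \kappa R\sigma_s\big)&\text{otherwise.}\end{cases}$$

Then $\sigma_{Rh}\ge b^{-4}(2\kappa)^{-R}$. Let $\zeta=\sigma_{Rh}/(4b)$.

Fix $\boldsymbol y\in\mathbb R^N$. Each node $v$ assigns a score to every sign string on the leaves below it. At a leaf, $\Phi_i(z)=zy_i$. At a node of height $s$ with children $c,c'$,

$$\Phi_v(z,z')=\Phi_c(z)+\Phi_{c'}(z')+\sigma_s\Gamma_v(z,z'). \tag{B1}$$

The $\Gamma_v(\cdot)$ form a table of independent standard Gumbel variables. Hierarchical random scores of this general kind go back to Derrida [20].

Let $z_v^*$ maximize $\Phi_v$, and put $\Delta_v(z)=\Phi_v(z_v^*)-\Phi_v(z)$. Let $\mathcal N_v(w)$ count the strings with $\Delta_v\le w$. The rounding of $\boldsymbol y$ is $z^*=z^*_{\rm root}$.

**Lemma 4.** *For every $\boldsymbol y$, the following hold together except with probability $1/(2b)+O(N^{-4})$.*

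*(i) For each node $v$ of height $s$ and each ancestor $a$ of $v$, we have $\Delta_v(z_a^*|_v)\le w_s$.*

*(ii) For each node $v$ of height $s<Rh$, we have $\mathcal N_v(w_s+\sigma_s)\le M_s:=\lceil\kappa e^{1+w_s/\sigma_s}\rceil$.*

*(iii) $\mathcal N_{\rm root}(2\zeta)=1$.*

*Proof.* Condition on the scores of the children and apply Lemma 3. Statement (ii) fails at an internal node with probability at most $e^{-\kappa}=N^{-10}$, and is trivial at a leaf. Statement (iii) fails with probability at most $2\zeta/\sigma_{Rh}=1/(2b)$.

For (i), fix $v$ and $a$. Condition on the whole table except its entries at the nodes strictly above $v$ on the path to $a$. The largest value of $\Phi_a$ among extensions of a string $z$ at $v$ has the form $\Phi_v(z)+Y(z)$. Different strings $z$ use disjoint entries along the path, so the $Y(z)$ are independent and identically distributed. Moreover,

$$z_a^*|_v=z\quad\Longrightarrow\quad Y(z)-Y(z_v^*)\ge\Delta_v(z). \tag{B2}$$

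The variable $Y=Y(z)$ depends on one independent family of entries at each height $i>s$ along the path. Let $\mathbb E_i$ average over the $i$th family. With all other families fixed, Lemma 3 shows that $Y-\mathbb E_iY$ is distributed as $\sigma_i(\Gamma-\mathbb E\Gamma)$. Expose the families one at a time. Each martingale difference is a conditional expectation of some $Y-\mathbb E_iY$, so Jensen's inequality gives

$$\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le\prod_i\mathbb Ee^{\pm\lambda\sigma_i(\Gamma-\mathbb E\Gamma)}.$$

Choose $\lambda=e^{-1/R}/\sigma_{s+1}$, so that $\lambda\sigma_i\le e^{-(i-s)/R}$. For independent Gumbel variables and $0<x<1$,

$$\mathbb Ee^{x(\Gamma-\Gamma')}=\frac{\pi x}{\sin\pi x}\le\frac1{1-x}.$$

An independent copy $Y'$ of $Y$ therefore satisfies

$$\mathbb Ee^{\lambda(Y-Y')}\le\prod_{m\ge1}(1-e^{-m/R})^{-1}\le e^{\pi^2R/6}\le N^3.$$

Here we bounded the sum of logarithms by an integral and used $N\ge2^R$.

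By Eq. (B2) and Markov's inequality, (i) fails for the pair $(v,a)$ with probability at most

$$N^3\,\mathbb E\sum_{z:\Delta_v(z)>w_s}e^{-\lambda\Delta_v(z)}\le N^3\int_{w_s}^\infty\lambda e^{-\lambda w}\,\mathbb E\,\mathcal N_v(w)\,dw\le N^3\frac{\rho}{\rho-1}e^{-(\rho-1)w_s/\sigma_s},$$

where $\rho=\lambda\sigma_s$. The bound $\mathbb E\,\mathcal N_v(w)\le e^{w/\sigma_s}$ used here also holds at a leaf, because $w\ge\sigma_0$.

At a measurement height $\rho\ge2\kappa$, and otherwise $\rho=e^{1/R}$. In both cases the last expression is at most $N^3(R+1)e^{-\kappa}$. A union bound over at most $2N^2$ pairs completes the proof. ∎

Applied to a leaf, statement (i) gives

$$z_i^*y_i\ge-\frac1{2b}\quad\text{for all }i. \tag{B3}$$

### 3. Evaluating the rule in $R$ rounds

The algorithm keeps a list of strings at each node, starting with $\{-1,+1\}$ at every leaf. Each round begins at a measurement height and has two steps.

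1. For every node $v$ at that height and every $z$ on its list, measure the sum of $z_iy_i$ over the leaves below $v$, to within $\xi=\zeta/(2b)$.
2. Climb $h$ levels without further measurement. At a node of height $s$, estimate the scores of all concatenations of strings from the lists of its children. Keep those within $w_s+2\zeta$ of the best estimate. Abort if more than $M_s$ remain.

At the root, output the string with the best estimate. After an abort, output a fixed string.

A candidate's score is a sum of at most $b$ measured quantities and at most $N$ scaled table entries. Its estimate is therefore accurate to within $\zeta$, allowing $\zeta/2$ for finite arithmetic.

Suppose that the measurements are accurate and that the conclusions of Lemma 4 hold. We claim that the list at each non-root node $v$ contains $z_v^*$, as well as $z_a^*|_v$ for every ancestor $a$. By induction, these strings are candidates at $v$. They survive the selection by (i). Since $z_v^*$ is a candidate, every surviving string has $\Delta_v\le w_s+4\zeta\le w_s+\sigma_s$, so (ii) prevents an abort. Hence $z^*$ is a candidate at the root, and by (iii) it is the output.

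Lists at measurement heights have size $O(\ln L)$, and all lists have size $N^{O(R)}$. The required accuracy obeys

$$1/\xi\le8b^6(2\kappa)^R. \tag{B4}$$

The table is exponentially large, but can be replaced by a short seed. Generate each entry from the first $4N$ binary digits of its uniform variable. There are at most $N2^N$ entries. Except with probability $2N2^{-N}$, all the uniform variables lie in $[2^{-2N},1-2^{-2N}]$. Truncation then changes each entry by $O(2^{-2N})$, which is within the arithmetic allowance.

Because of the abort rule, any run reads at most $Q=N^{O(R)}$ entries. Take the digits to be the values, at the indices $(v,z)$, of a random polynomial of degree less than $2Q$ over the field with $2^{4N}$ elements. These values are $2Q$-wise independent. The joint distribution of *two* runs sharing the table is therefore unchanged, even though the entries are read adaptively. The algorithm now takes time $L^{O(R)}$.

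### 4. Proof of Theorem 1

Form $n=\lfloor L/g\rfloor$ disjoint groups of $g$ inputs each. Put

$$y_i=g^{-1/2}\sum_{l\in\text{group }i}\cos u_l\quad(i\le n),\qquad y_i=0\quad(i>n),$$

and output only the first $n$ signs. In a round, each input appears in $O(\ln L)$ measured sums. After dividing those sums by $\xi$, Lemma 2 applies with

$$\Lambda=O\big(b^6(2\kappa)^R\ln^2L/\sqrt g\big).$$

For (a), take $R=\lceil17/\delta\rceil$ and $g=b^{16}$. Then $\Lambda\le1/b\le L^{-1/R}$, so $\tau=48R^2$ suffices. Also $n=\Omega(L^{1-16/R})$, and $16/R<\delta$.

For (b), take $R=\lceil\sqrt{\ln L/\ln\ln L}\rceil$ and $g=1$. Then $n=L$, and both $\Lambda$ and $\tau$ are $\exp O(\sqrt{\ln L\,\ln\ln L})$. In both cases the circuit has size $L^{O(R)}$.

For $z\in\{-1,+1\}^n$, let $A_z$ be the set of inputs with $z_iy_i\ge-1/(2b)$ for all $i\le n$. The $y_i$ are independent and symmetric, and $\Pr[|y_i|\le1/(2b)]=o(1)$. This follows from the central limit theorem in (a), and from the absence of atoms in (b). All the $A_z$ thus have measure $\mu=(1/2+o(1))^n$.

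Run the algorithm twice with the same input and seed. By Lemmas 2 and 4 and Eq. (B3), with probability at least $1-2/b$ both runs output the same $z$ and $\boldsymbol u\in A_z$. Hence some fixed seed satisfies

$$\mathbb E_{\boldsymbol u}\sum_{z:\,\boldsymbol u\in A_z}x_z(\boldsymbol u)^2\ge1-2/b.$$

Build this seed into the circuit. Let $z(\boldsymbol u)$ be the most likely output among those with $\boldsymbol u\in A_z$, with ties broken in a fixed order. Then $\mathbb E\,x_{z(\boldsymbol u)}(\boldsymbol u)\ge1-2/b$, and each level set of $z(\cdot)$ has measure at most $\mu$.

Set $r=\lfloor\log_2(1/(b\mu))\rfloor=(1-o(1))n$. Arrange the level sets in order and divide them into $2^r$ consecutive parts of equal measure. This is possible because the input measure has no atoms, and it splits fewer than $2^r$ level sets. Let $Z(\boldsymbol u)$ be the index of the part containing $\boldsymbol u$. It is exactly uniform, and $z(\boldsymbol u)$ determines it outside a set of measure $2^r\mu\le1/b$. One shot therefore determines $Z(\boldsymbol u)$ with probability at least $1-3/b$. ∎

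## Appendix C: The limit at fixed encoding depth

For a vector-valued function $F$ and an orthogonal projector $\Pi$ on $\mathbb R^L$, write $|\Pi\nabla F|^2=\sum_{\boldsymbol v}\|\partial_{\boldsymbol v}F\|^2$, summed over an orthonormal basis of the range of $\Pi$. We use the Gaussian Poincaré inequality $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E|\nabla F|^2$ for a standard Gaussian argument. We also use concavity and strong subadditivity of the entropy [19].

### 1. Sensitivity and entropy

Let $\psi_s(\boldsymbol u)$ be the state just before the $s$th encoding layer, and let $\psi_{\tau+1}=\psi$. Define the query-weight matrices

$$(\mathbf J_s)_{ll'}=\frac1L\langle\psi_s|\hat n_l\hat n_{l'}|\psi_s\rangle.$$

They are real and positive semidefinite, with trace at most one. The matrix $\mathbf J_1$ does not depend on $\boldsymbol u$.

**Lemma 5.** *Measure $S$ copies of $\psi_{s+1}(\boldsymbol u)$, and map the outcome to a real vector $X$ with $\|X\|\le1$. Then $F(\boldsymbol u)=\mathbb E[X|\boldsymbol u]$ satisfies*

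$$|\Pi\nabla F|^2\le4\tau LS\sum_{i\le s}\|\Pi\mathbf J_i\Pi\|,$$

*where the matrix norm is the operator norm.*

*Proof.* For a unit vector $\boldsymbol v$, the product rule and the Cauchy–Schwarz inequality give

$$\|\partial_{\boldsymbol v}\psi_{s+1}\|^2\le\Big(\sum_{i\le s}\|(\boldsymbol v\cdot\hat{\boldsymbol n})\psi_i\|\Big)^2\le\tau L\sum_{i\le s}\boldsymbol v^T\mathbf J_i\boldsymbol v.$$

Put $\Psi=\psi_{s+1}^{\otimes S}$. The component of $\partial_{\boldsymbol v}\Psi$ orthogonal to $\Psi$ has squared norm at most $S\|\partial_{\boldsymbol v}\psi_{s+1}\|^2$. The parallel component is an imaginary multiple of $\Psi$ and does not affect expectation values.

Let $\{\hat M_k\}$ now denote the POVM on all $S$ copies, and put $\hat X_j=\sum_kX_j(k)\hat M_k$. Then $\hat X_j^2\le\sum_kX_j(k)^2\hat M_k$, so

$$|\partial_{\boldsymbol v}F_j|^2=|2\operatorname{Re}\langle\partial_{\boldsymbol v}\Psi|\hat X_j|\Psi\rangle|^2\le4S\|\partial_{\boldsymbol v}\psi_{s+1}\|^2\,\mathbb E[X_j^2|\boldsymbol u].$$

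Choose $\boldsymbol v$ along $\Pi\nabla F_j$ and sum over $j$. ∎

**Lemma 6.** *Let $\chi$ be a smooth map from $\mathbb R^d$ to the unit vectors of a Hilbert space. Under the standard Gaussian measure, for every $\lambda>0$,*

$$\mathsf H\big(\mathbb E|\chi\rangle\langle\chi|\big)\le\lambda\,\mathbb E|\nabla\chi|^2-d\ln(1-e^{-\lambda}).$$

*Proof.* View $\chi$ as a pure state on the tensor product of Gaussian $L^2$ space and the Hilbert space. Its two marginals have equal entropy. On the first factor, the Hermite degree operator $\hat N$ has mean $\mathbb E|\nabla\chi|^2$, and $\operatorname{Tr}e^{-\lambda\hat N}=(1-e^{-\lambda})^{-d}$. The claim is then the Gibbs variational inequality. ∎

### 2. Revealing the input in stages

Define

$$\eta=L^{-2/(3^\tau+1)},\qquad\nu_s=\frac{3^{\tau+1-s}-1}2,\qquad d_s=\eta^{-\nu_s}.$$

Thus $\nu_s=3\nu_{s+1}+1$, $\nu_\tau=1$ and $\nu_{\tau+1}=0$. Define decreasing variances by

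$$t_0=4\ln L,\qquad t_s=\eta^{-1-\nu_{s+1}}/L\quad(1\le s\le\tau).$$

These choices give

$$d_s\le L\eta\,t_{s-1},\qquad t_\tau=1/(L\eta). \tag{C1}$$

Write $\boldsymbol u=\boldsymbol c_0+\sqrt{t_0}\,\boldsymbol g$ modulo $2\pi$, with $\boldsymbol c_0$ uniform and $\boldsymbol g$ an independent standard Gaussian vector. Then $\boldsymbol u$ is uniform. We construct increasing collections of side information $\mathcal Z_s$ such that, given $\mathcal Z_s$, the unwrapped input is Gaussian with covariance $t_s\Pi_s$. Start with $\mathcal Z_0=\boldsymbol c_0$ and $\Pi_0=\mathbf I$. Stage $s$ has two steps.

1. Let $\bar{\mathbf J}_s=\mathbb E[\mathbf J_s|\mathcal Z_{s-1}]$. Obtain $\Pi_s$ from $\Pi_{s-1}$ by removing the eigenvectors of $\Pi_{s-1}\bar{\mathbf J}_s\Pi_{s-1}$ with eigenvalue above $1/d_s$. There are at most $d_s$ of them. Reveal the unwrapped input exactly in those directions, and call the resulting information $\mathcal Z_s^-$.
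2. Split the remaining Gaussian vector into independent parts with covariances $(t_{s-1}-t_s)\Pi_s$ and $t_s\Pi_s$. Reveal the first part to obtain $\mathcal Z_s$.

**Lemma 7.** *The quantities $a_s=\mathbb E\sum_{i\le s}\|\Pi_i\mathbf J_i\Pi_i\|$ satisfy $a_s\le\tau s^2\eta^{\nu_s}$. In particular, $a_\tau\le\tau^3\eta$.*

*Proof.* Since $\mathbf J_1$ is constant, $a_1\le1/d_1$.

The matrix $\mathbf J_{s+1}$ is the mean of $\boldsymbol n\boldsymbol n^T/L$ when the data qubits of $\psi_{s+1}$ are measured. This random matrix has Hilbert–Schmidt norm at most one. Apply the Poincaré inequality given $\mathcal Z_s$, and then Lemma 5 with one copy. Because $\Pi_s\le\Pi_i$ for $i\le s$,

$$\mathbb E\|\mathbf J_{s+1}-\bar{\mathbf J}_{s+1}\|_{\rm HS}^2\le4\tau Lt_sa_s.$$

Also $\|\Pi_{s+1}\bar{\mathbf J}_{s+1}\Pi_{s+1}\|\le1/d_{s+1}$. Therefore

$$a_{s+1}\le a_s+\eta^{\nu_{s+1}}+2\sqrt{\tau Lt_sa_s}.$$

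Since $Lt_s\eta^{\nu_s}=\eta^{2\nu_{s+1}}$, the induction hypothesis bounds the right side by

$$(\tau s^2+1+2\tau s)\,\eta^{\nu_{s+1}}\le\tau(s+1)^2\eta^{\nu_{s+1}}.\qquad∎$$

### 3. Proof of Theorem 2

Suppose that $m\ge16^4$ orthogonal $\pm1$-valued tasks each have a readout with mean squared error at most $1/2$. Smaller values of $m$ are absorbed into the constant $C$. Clip the readouts to $[-1,1]$, which cannot increase their errors.

Collect the tasks into a vector $\phi(\boldsymbol u)$ and the readouts into a vector $X$, dividing both by $\sqrt m$. Then

$$\|\phi\|=1,\qquad\mathbb E\,\phi\phi^T=\mathbf I/m,\qquad\|X\|\le1,\qquad\mathbb E\langle\phi,X\rangle\ge1/4.$$

With $F=\mathbb E[X|\boldsymbol u]$, define the auxiliary pure state

$$\chi(\boldsymbol u)=\Big(F/2,\ \sqrt{1-\|F\|^2/4}\Big)\in\mathbb R^{m+1}.$$

Direct differentiation gives $\|\partial_{\boldsymbol v}\chi\|\le\|\partial_{\boldsymbol v}F\|$, so the bound of Lemma 5 applies to $\chi$. Let

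$$H_s=\mathbb E\,\mathsf H\big(\mathbb E[\chi\chi^T|\mathcal Z_s]\big),$$

and define $H_s^-$ in the same way from $\mathcal Z_s^-$. We write $\mathsf Q$ for a register holding $\chi$, and follow its entropy through the stages.

*The initial entropy is large.* Let $\bar\rho=\mathbb E\,\chi\chi^T$, and let $P$ project onto its eigenvectors with eigenvalue above $m^{-1/2}$. The rank of $P$ is at most $\sqrt m$. Appending a zero coordinate to $\phi$, we have

$$\frac18\le\mathbb E\langle\phi,\chi\rangle\le\sqrt{\mathbb E\|P\phi\|^2}+\sqrt{\mathbb E\|(1-P)\chi\|^2}\le m^{-1/4}+\sqrt{\operatorname{Tr}(1-P)\bar\rho}.$$

Hence $\operatorname{Tr}(1-P)\bar\rho\ge1/256$, and so $\mathsf H(\bar\rho)\ge(\ln m)/512$.

Given $\boldsymbol c_0$, each coordinate of $\boldsymbol u$ has density at least $1-2\sum_{j\ge1}e^{-j^2t_0/2}\ge1-3L^{-2}$ relative to the uniform measure. The joint density is thus at least $1/2$. The conditional state is therefore an equal mixture of $\bar\rho$ and another state, and concavity gives

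$$H_0\ge\frac{\ln m}{1024}. \tag{C2}$$

*Revealing few directions costs little entropy.* Condition on $\mathcal Z_{s-1}$, and let $\boldsymbol x\in\mathbb R^d$, with $d\le d_s$, be the standardized coordinates revealed in the first step. The difference $H_{s-1}-H_s^-$ is the mean mutual information between $\boldsymbol x$ and $\mathsf Q$.

For each $\boldsymbol x$, regard $\chi$ as a square-integrable function of the remaining Gaussian coordinates. This is a purification $\tilde\chi(\boldsymbol x)$ of the conditional state of $\mathsf Q$. By data processing, the mutual information is at most $\mathsf H(\mathbb E|\tilde\chi\rangle\langle\tilde\chi|)$. Lemma 5, applied to each direction, gives $\mathbb E|\nabla\tilde\chi|^2\le4\tau^2LSt_0\,d$.

Use Lemma 6 with $1/\lambda=4\tau^2LSt_0$, together with $-\ln(1-e^{-\lambda})\le\ln(1+1/\lambda)$. We obtain

$$H_{s-1}-H_s^-\le d_s\ell,\qquad\ell=1+\ln(1+4\tau^2LSt_0). \tag{C3}$$

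*Reducing the variance preserves a proportional share of entropy.* Condition on $\mathcal Z_s^-$. Write the hidden vector as a sum of $p=\lceil t_{s-1}/t_s\rceil$ independent, identically distributed Gaussian vectors $\boldsymbol\xi_i$. Since $\chi$ is pure, the chain rule, independence and strong subadditivity give

$$H_s^-=\sum_{i=1}^pI(\boldsymbol\xi_i:\mathsf Q\,|\,\boldsymbol\xi_{<i},\mathcal Z_s^-)\le\sum_{i=1}^pI(\boldsymbol\xi_i:\mathsf Q\,|\,\boldsymbol\xi_{\ne i},\mathcal Z_s^-).$$

Each term on the right is the mean entropy when only the variance $t_{s-1}/p\le t_s$ remains hidden. By concavity it is at most $H_s$. Thus

$$H_s^-\le2\,\frac{t_{s-1}}{t_s}H_s. \tag{C4}$$

*The final entropy is small.* Apply Lemma 6 given $\mathcal Z_\tau$, with $d\le L$ and $\lambda=\ln(L+1)$. Lemmas 5 and 7 and Eq. (C1) give

$$H_\tau\le1+4\tau LS\,t_\tau a_\tau\ln(L+1)\le1+4\tau^4S\ln(L+1). \tag{C5}$$

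Finally, Eqs. (C1), (C3) and (C4) imply

$$\frac{H_{s-1}}{t_{s-1}}\le2\,\frac{H_s}{t_s}+L\eta\,\ell.$$

Iterating and inserting Eqs. (C2) and (C5), we find

$$\ln m\le1024\cdot2^\tau t_0L\eta\,\big[1+4\tau^4S\ln(L+1)+\ell\big],$$

which is of the form (4). Linearity of the readout was never used. ∎

## Appendix D: Separable protocols and phase noise

### 1. Proof of Theorem 3

Refine the outcome to include the full classical record and all local Kraus indices. This can only increase $TT^*$. Each feature then factorizes as

$$x_k(\boldsymbol u)=\prod_lg_{kl}(u_l),$$

where every $g_{kl}$ is a nonnegative trigonometric polynomial of degree at most $\tau$.

We first show that any two such polynomials $g,h$ obey

$$\mathbb E|g'h'|\le16\tau^4\,\mathbb E[gh]. \tag{D1}$$

By the Fejér–Riesz theorem, $g=|a(e^{iu})|^2$ and $h=|b(e^{iu})|^2$ for polynomials $a,b$ of degree at most $\tau$. Hence $|g'h'|\le4|a'b|\,|ab'|$ on the unit circle.

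Put $c=ab$. The polynomial $a'b$ is the sum of $c(z)/(z-\omega)$ over the at most $\tau$ roots $\omega$ of $a$, counted with multiplicity. The $j$th coefficient of such a quotient is

$$\sum_{i=1}^{2\tau}\omega^{i-1}c_{j+i}\quad\text{if }|\omega|\le1,\qquad-\sum_{i=0}^{2\tau-1}\omega^{-i-1}c_{j-i}\quad\text{if }|\omega|>1.$$

By Parseval's identity, each quotient has $L^2$ norm at most $2\tau\|c\|_2$. Thus $\|a'b\|_2\le2\tau^2\|ab\|_2$, and the same bound holds for $ab'$. The Cauchy–Schwarz inequality now proves Eq. (D1).

Set $\epsilon=1/(16\tau^4)$ and $\mathcal L=\prod_l(1-\epsilon\,\partial_l^2)$, acting on trigonometric polynomials of degree at most $\tau$ in each variable. Consider the symmetric matrix

$$\mathbf A_{kk'}=\mathbb E[x_k\mathcal Lx_{k'}]=\prod_l\mathbb E\big[g_{kl}g_{k'l}+\epsilon\,g_{kl}'g_{k'l}'\big].$$

Its entries are nonnegative by Eq. (D1). Its row sums are $\mathbb Ex_k$, because $\sum_{k'}x_{k'}=1$ and $\mathcal L1=1$. Therefore $\mathbf D-\mathbf A$ is a graph Laplacian and is positive semidefinite. This says that $\|\mathcal L^{1/2}T\|\le1$, or equivalently $TT^*\le\mathcal L^{-1}$.

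The min–max principle transfers this inequality to the ordered eigenvalues. For $t=(2/\epsilon)\ln(2\tau L)$, we obtain

$$\sum_k\alpha_k^t\le\operatorname{Tr}\mathcal L^{-t}\le\big(1+2\tau(1+\epsilon)^{-t}\big)^L\le e.$$

Every eigentask counted by $K_c(S)$ has $\alpha_k>1/(1+S)$, which proves Eq. (6). ∎

### 2. Gaussian phase noise

Suppose that every encoding gate in Eq. (1) has an independent Gaussian angle error of variance $\sigma^2$, drawn afresh in each shot. At each site, the mean of the $\tau$ errors is independent of their deviations from that mean. The outcome can therefore be simulated from a single copy of $\boldsymbol u$ with added Gaussian noise of variance $\sigma^2/\tau$.

It follows that $TT^*$ is bounded by the Fourier multiplier $e^{-\sigma^2|\boldsymbol m|^2/\tau}$, where $\boldsymbol m\in\mathbb Z^L$. The trace argument above, with $t=(\tau/\sigma^2)\ln(3L)$, gives

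$$K_c(S)\le e\,(1+S)^{(\tau/\sigma^2)\ln(3L)}$$

for every such circuit, entangling or not.
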